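# The Capacity of Near-Field Super-Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study total-variation (TV) minimization for point sources observed by $N$ sensors in the Fresnel regime, with both range and angle continuous. Let $F\le N$ be the Fresnel number of the scene. We prove that the largest support on which all complex amplitudes are exactly recovered has order $N/\log(2+F)$ points. Certificates that are linear in the signs, such as the Hermite certificate of Daei, Fodor and Skoglund, reach only $O(N/\sqrt F)$. Our recovery conditions involve only pairwise distances, imply stability, and also apply when the ranges lie on a grid. The converse holds for every support. We also determine, up to constants, the separation that $L$ sources require in the worst case and after a small random displacement.

## 1. Introduction

### 1.1. How many sources can a finite aperture resolve?

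In the far field, TV minimization recovers any sources that are a few Rayleigh lengths apart [5]. Thus $N$ sensors resolve order $N$ sources. In the near field each source also has a range, and the scene contains about $NF$ resolution cells. Two sources that are $R$ cells apart can have correlation $R^{-1/2}$, which is far from summable.

Daei, Fodor and Skoglund [7] ask what takes the place of minimum separation in this setting. Their main theorem assumes that the ranges lie on a finite grid. It gives exact recovery when three budgets, computed for a prescribed support class, are less than one. They call this quadratic-phase aperture certification (QPAC). They prove no converse and leave continuous range open.

### 1.2. Why linear certificates are not enough

The certificate in [7] solves a linear system whose right-hand side is the vector of signs. We show that on the continuous domain such a certificate allows at most $C\sqrt R$ sources in a ball of radius $R$. The true limit for TV minimization is of order $R/\log R$.

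To reach it, we estimate the measures that the aperture cannot see and obtain a certificate from the Hahn–Banach theorem. Against such a measure, the long tail of the kernel acts exactly as minus its central peak. Displacing the sources at random by a bounded number of cells makes the peak small on average.

### 1.3. Comparison with related work and sparse recovery

Programs with continuous range and angle appear in [8] and, for chirps, in [18]. These papers do not give geometric conditions under which a certificate exists. Borcea and Kocyigit [4] derive resolution bounds from cumulative coherence for a planar array, with exact recovery on a grid. Off-the-grid theories based on summable correlations are developed in [2, 14]. Theorem 2.3(a) below is of this classical kind.

Random supports are a known way past the square-root barrier in finite dictionaries. The usual results take the signs to be random [1, 17], or fixed independently of the support [12]. Here one event covers all amplitudes, and the dictionary is continuous. Our use of symmetrization and contraction is standard in the study of subspaces of $L^1$ [11].

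The logarithmic lower bound of compressed sensing [10] assumes recovery on all supports of a given size. Our converse assumes recovery on one arbitrary support. Its proof uses an exponential potential, in the spirit of Spencer's balancing games [15]. The worst-case example is a localized form of the fractional Talbot effect [3], and is related to the Dirac comb examples of [9].

### 1.4. Contributions and organization

1. Theorem 2.3 gives exact and stable recovery with continuous range and angle.
2. Theorem 2.4 bounds the local density of every recoverable support.
3. Theorem 2.5 and Corollary 2.6 give matching bounds on the number of sources and on their separation.

Section 2 states the results, Section 3 gives the kernel estimates, and Section 4 discusses limitations. The main proofs are in Appendices A–D.

**Notation and conventions.** The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $N$ exceeds an absolute constant. The TV norm of a measure is $\|\nu\|$, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

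## 2. Model and main results

### 2.1. The continuous Fresnel model

Let $1\le F\le N$, and put
$$
t_n=n/N,\qquad \mathbb T=\mathbb R/2\pi N\mathbb Z,\qquad X=\mathbb T\times[0,F].
$$
For $x=(u,v)$ let $|x|=\max(|u|,|v|)$, where $|u|$ is the distance to $0$ in $\mathbb T$. Closed balls are written $B(x,R)$. Define
$$
a_x[n]=e^{i(ut_n+vt_n^2)},\qquad (\mathcal F\nu)[n]=\int a_x[n]\,d\nu(x)\quad(0\le n<N).
$$
We consider the program
$$
\min\|\nu\|\quad\text{over complex measures on }X\text{ with }\mathcal F\nu=\mathcal F\nu_\star. \tag{2.1}
$$

**Definition 2.1.** A finite set $S\subset X$ is *recoverable* if every complex measure $\nu_\star$ carried by $S$ is the unique minimizer of (2.1).

For sensor spacing $d$ and wavelength $\lambda$, a source at range $r\ge r_{\min}$ and angle $\theta\in(0,\pi)$ corresponds to
$$
u=\frac{2\pi Nd}{\lambda}\cos\theta,\qquad v=F-\frac{\pi(Nd)^2}{\lambda r}\sin^2\theta,\qquad F=\max\Big\{1,\frac{\pi(Nd)^2}{\lambda r_{\min}}\Big\}.
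$$
Then $a_x[n]$ is the Fresnel atom of [7] times the known factor $e^{iFt_n^2}$. If $d\le\lambda/2$ and $r_{\min}\ge2Nd$, this correspondence is injective and $F\le N$. The semi-discrete program of [7] has a smaller feasible set than (2.1). Hence a recoverable support in its domain is also recovered by that program, for every range grid.

### 2.2. Interaction energies and support classes

For $s=1,2$, set
$$
\Psi(R)=(1+R)^{-1/2}(1+R/F)^{-3},\qquad E_s(S)=\max_{p\in S}\sum_{q\in S\setminus\{p\}}\Psi(|p-q|)^s .
$$

**Definition 2.2.** Let $S_0=\{q_1,\dots,q_L\}\subset X$ be $\Delta$-separated. A random set $S=\{p_1,\dots,p_L\}\subset X$ is a *$\kappa$-perturbation* of $S_0$ if the $p_j$ are independent and
$$
|p_j-q_j|\le\Delta/4,\qquad \mathbb P\big(p_j\in B(x,1)\big)\le\kappa\quad\text{for all }j,x .
$$

For example, when $d=\lambda/2$ and $\Delta$ is large, one may keep every range fixed and draw each $u$ uniformly from a window of length $2/\kappa$. This is a fixed number of Rayleigh lengths.

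### 2.3. Main exact recovery theorem

**Theorem 2.3.** There are absolute constants $c,C,\kappa>0$ with the following properties.

(a) If $E_1(S)\le c$, then $S$ is recoverable.

(b) A $\kappa$-perturbation $S$ of an $L$-point set $S_0$ is recoverable with probability at least
$$
1-CL^7\exp\big(-c/E_2(S_0)\big).
$$

In case (a), and with the same probability in case (b), recovery is stable. For every $\nu_\star=\sum_jc_j\delta_{p_j}$ carried by $S$ and every $\nu$ on $X$ with $\|\nu\|\le\|\nu_\star\|$,
$$
\int\min\{1,\operatorname{dist}(x,S)\}^2\,d|\nu|(x)+\sum_j\big|\nu(B(p_j,1))-c_j\big|\le C\|\mathcal F(\nu-\nu_\star)\|_2 . \tag{2.2}
$$

From now on $\kappa$ is this constant.

### 2.4. The converse and the capacity

Let $\mathcal P$ be the span of the functions $x\mapsto a_x[n]$, $0\le n<N$. We say that $S=\{p_j\}$ has a *linear certificate* if there are $D_j\in\mathcal P$ such that, for all unimodular $(s_j)$, the function $\sum_js_jD_j$ equals $s_k$ at $p_k$ and has modulus at most one on $X$. Equivalently,
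$$
D_j(p_k)=\delta_{jk},\qquad \sum_j|D_j|\le1\ \text{ on }X.
$$
A Hermite construction as in [7] produces a certificate of this form whenever it succeeds on $X$, whatever the taper.

**Theorem 2.4.** If $S$ is recoverable, then for all $x$,
$$
\#\big(S\cap B(x,R)\big)\le C\frac{R}{\log R}\qquad(2\le R\le F).
$$
If $S$ has a linear certificate, then $\#(S\cap B(x,R))\le C\sqrt R$ for $1\le R\le F$.

**Theorem 2.5.** For all $1\le F\le N$,
$$
\frac{cN}{\log(2+F)}\le\max\{\#S:\ S\text{ is recoverable}\}\le\frac{CN}{\log(2+F)} .
$$
A support with a linear certificate has at most $CN/\sqrt F$ points.

When $F$ is comparable to $N$, the two orders are $N/\log N$ and $\sqrt N$.

### 2.5. Separation laws and the far-field limit

**Corollary 2.6.** Let $L\ge2$.

(i) *Worst case.* Consider supports of at most $L$ points in which any two points satisfy
$$
|u-u'|\ge A\quad\text{or}\quad|v-v'|\ge A^2.
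$$
If $A\ge C\min(L,\sqrt F)$, all of them are recoverable. If $1\le A\le c\min(L,\sqrt F)$, at least one is not.

(ii) *Perturbed supports.* If $\Delta\ge C\sqrt L\log L$, a $\kappa$-perturbation of any $\Delta$-separated $L$-point set is recoverable with probability at least $1-L^{-10}$. Conversely, let $L\ge C$, $F\ge L\log L$ and $\Delta=c\sqrt L\log L$. Then there is a $\Delta$-separated $L$-point set that cannot be made recoverable by moving each point by at most $\Delta/4$.

For bounded $F$ we recover the orders of the far-field theory: constant separation and order $N$ sources.

## 3. Quadratic-sum estimates and kernel localization

Every $Q\in\mathcal P$ has $u$-frequencies in $[0,1)$ and satisfies $\partial_vQ=-i\partial_u^2Q$. Bernstein's inequality therefore gives
$$
\sup_u|\partial_u^k\partial_v^lQ(u,v)|\le\sup_u|Q(u,v)|\qquad(k,l\ge0). \tag{3.1}
$$
For $f\in C_c^\infty(-2,2)$ put
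$$
K_f(x)=\frac1N\sum_{n\in\mathbb Z}f(t_n)a_x[n],\qquad k_f(u,v)=\int f(t)e^{i(ut+vt^2)}dt .
$$
We use only finitely many fixed functions $f$, so the constants below are absolute.

**Lemma 3.1.** For $|v|\le3N$,
$$
|K_f(x)|\le C(1+|x|)^{-1/2},\qquad\text{and}\qquad |K_f(x)|\le C(1+|u|)^{-10}\ \text{ if }|u|\ge8|v| .
$$
In particular, $|K_f(x)|\le C\Psi(|x|)$ for $|v|\le3F$.

*Proof.* Poisson summation gives $K_f(u,v)=\sum_mk_f(u+2\pi Nm,v)$. Van der Corput's lemma [16, Ch. VIII] gives $|k_f(u',v)|\le C(1+|v|)^{-1/2}$. If $|u'|\ge8|v|$, the derivative of the phase has modulus at least $|u'|/2$, and integration by parts gives $|k_f(u',v)|\le C(1+|u'|)^{-11}$. Only a bounded number of $m$ satisfy $|u+2\pi Nm|<8|v|$, and none do if $|u|\ge8|v|$. Summing over $m$ proves both bounds. For the last assertion, use the first bound when $|x|\le24F$ and the second otherwise. ∎

Fix $w\in C_c^\infty(0,1)$ with $w\ge0$ and $\int w=1$. Fix $\varphi\in C_c^\infty(-2,2)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[0,1]$. Put
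$$
K_l=K_{t^lw}/K_w(0),\qquad l=0,1,2.
$$
All translates of $K_l$ belong to $\mathcal P$. The *jet* of a function $g$ at a point is the value of $(g,\partial_ug,\partial_vg)$ there.

**Lemma 3.2.** There is an absolute $c_0\in(0,1)$ such that $|K_0(x)|\le1-c_0\min(1,|x|)^2$ for $|v|\le3N$. Every $z\in\mathbb C^3$ is the jet at $0$ of a combination of $K_0,K_1,K_2$ with coefficients of modulus at most $C|z|$.

*Proof.* As $N\to\infty$, $K_l\to k_{t^lw}$ locally uniformly with all derivatives. The function $|K_0|^2$ attains its maximum $1$ at $0$ and has bounded third derivatives. Its Hessian at $0$ tends to $-2$ times the covariance matrix of $(t,t^2)$ under $w\,dt$, and that matrix is positive definite. This proves the bound near $0$. Lemma 3.1 proves it for large $|x|$. On the remaining compact set, use $|k_w|<1$ and uniform convergence.

Up to factors of $i$ in its rows, the matrix of jets tends to the invertible moment matrix $(\int t^{k+l}w)_{0\le k,l\le2}$. ∎

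**Lemma 3.3.** Let $S_0=\{q_1,\dots,q_L\}\subset X$ be $\Delta$-separated, with $\Delta\ge1$. Then
$$
E_1(S_0)\le CL^{3/4}\Delta^{-1/2},\qquad E_2(S_0)\le C\min\{\sqrt L/\Delta,\ F/\Delta^2\}. \tag{3.2}
$$
If $|p_j-q_j|\le\Delta/4$ for all $j$, and $q_{j(x)}$ is a point of $S_0$ nearest to $x$, then
$$
\sum_{j\ne j(x)}\Psi(|x-p_j|)^s\le CE_s(S_0)\qquad(s=1,2). \tag{3.3}
$$

*Proof.* The $k$-th nearest neighbor of a point of $S_0$ is at distance at least $c\Delta\sqrt k$. This gives the two bounds involving $L$. A ball of radius $R\ge\Delta$ contains at most $C(R/\Delta)(1+\min(R,F)/\Delta)$ points. Hence
$$
E_2(S_0)\le\frac C\Delta\sum_{R=\Delta,2\Delta,4\Delta,\dots}\Big(1+\frac{\min(R,F)}\Delta\Big)\Big(1+\frac RF\Big)^{-6}\le\frac{CF}{\Delta^2}.
$$
For $j\ne j(x)$ we have $|x-p_j|\ge\frac12|q_j-q_{j(x)}|-\frac\Delta4\ge\frac14|q_j-q_{j(x)}|$. Since $\Psi(R/4)\le C\Psi(R)$, (3.3) follows. ∎

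## 4. Discussion

The results are sharp in order, but we have not evaluated the constants. They therefore do not replace the numerical test of [7] for a specific small scene. That test also does not require $F\le N$.

The recovery statements pass to any closed subdomain of $X$ containing the sources. The converses concern the whole of $X$, and a smaller domain, such as a single range row, can allow more sources. The supports attaining the capacity come from a probabilistic argument and are not explicit.

One exponent remains open. For unperturbed supports and the metric $|x|$, separation $CL^{3/2}$ suffices by (3.2), while Corollary 2.6(i) shows that separation $cL$ can fail. We do not know the correct power of $L$ in that case.

## Appendix A. TV duality and interpolation from null measures

Let $X^+=\mathbb T\times[-1,F+1]$. A complex measure $h$ on $X^+$ is *null* if $\mathcal Fh=0$, that is, if it annihilates $\mathcal P$. For $\rho\ge1$ define
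$$
\chi(x)=\min\{1,(2-|x|/\rho)_+\},\qquad K_l^{\rm near}=\chi K_l,\qquad K_l^{\rm far}=(1-\chi)K_l .
$$

**Proposition A.1.** There is an absolute $\eta\in(0,1)$ with the following property. Let $\rho\ge1$, let $S=\{p_j\}\subset X$ be $5\rho$-separated, and suppose that
$$
\sum_j\Big|\int K_l^{\rm near}(x-p_j)\,dh(x)\Big|\le\eta\|h\| \tag{A.1}
$$
for $l=0,1,2$ and all null $h$. Then $S$ is recoverable and (2.2) holds.

*Proof.* All constants here are independent of $\rho$ and $\eta$. Write $B_j=B(p_j,1)\subset X^+$ and $\delta(x)=\min\{1,\operatorname{dist}(x,S)\}$.

*Approximate interpolation.* Let $z=(z_j)$ be a family of jets, with $\|z\|=\max_j|z_j|$. Let $P_j$ be the combination with jet $z_j$ from Lemma 3.2, and put
$$
g_z(x)=\sum_j(\chi P_j)(x-p_j).
$$
The summands have disjoint supports, so $\|g_z\|_\infty\le C\|z\|$. By (A.1), $|\int g_z\,dh|\le C\eta\|z\|\|h\|$ for every null $h$. The Hahn–Banach distance formula in $C(X^+)$ gives $Q_z\in\mathcal P$ with
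$$
\|Q_z-g_z\|_{C(X^+)}\le C\eta\|z\|.
$$
By (3.1), $Q_z$ and all its derivatives are bounded by $C\|z\|$ on $X^+$. On a square of fixed size, the Landau–Kolmogorov inequality states that $\|g\|_{C^2}\le C\|g\|_\infty^{1/3}\|g\|_{C^3}^{2/3}$. Since $g_z=P_j(\cdot-p_j)$ on $B_j$, it gives
$$
\|Q_z-g_z\|_{C^2(B_j)}\le C\eta^{1/3}\|z\| .
$$

*Exact interpolation.* The jets of $Q_z$ on $S$ are $z-z'$, where $\|z'\|\le C\eta^{1/3}\|z\|\le\|z\|/2$ for small $\eta$. Repeat the construction with $z'$, and continue. The geometrically convergent sum $Q=Q_z+Q_{z'}+\cdots$ has jets exactly $z$. Moreover, $Q-g_z$ is $O(\eta^{1/3}\|z\|)$ in $C(X^+)$ and in each $C^2(B_j)$. Taylor's formula yields
$$
|Q-g_z|\le C\eta^{1/3}\|z\|\,\delta^2\quad\text{on }X^+. \tag{A.2}
$$

Let $|s_j|=1$. First take $z_j$ to be $s_j$ times the jet of $K_0$ at $0$. By Lemma 3.2 and (A.2), for small $\eta$,
$$
Q(p_j)=s_j,\qquad|Q|\le1-\tfrac12c_0\delta^2 . \tag{A.3}
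$$
Next take $z_j=(s_j,0,0)$. This gives $\widetilde Q\in\mathcal P$ with
$$
\Big|\widetilde Q-\sum_js_j\mathbf 1_{B_j}\Big|\le C\delta^2 . \tag{A.4}
$$

*Recovery.* The rest follows the usual argument [6]. Put $e=\|\mathcal F(\nu-\nu_\star)\|_2$. Parseval's identity on $\mathbb T$ gives $|\int P\,d(\nu-\nu_\star)|\le e\|P\|_{C(X)}$ for all $P\in\mathcal P$. Use (A.3) with $s_jc_j=|c_j|$:
$$
\|\nu_\star\|=\int Q\,d\nu_\star\le e+\|\nu\|-\tfrac12c_0\int\delta^2d|\nu| .
$$
Thus $\int\delta^2d|\nu|\le Ce$. Now use (A.4) with signs such that $s_j(\nu(B_j)-c_j)\ge0$. It gives
$$
\sum_j|\nu(B_j)-c_j|\le Ce+C\int\delta^2d|\nu|\le Ce.
$$
This proves (2.2). When $e=0$, (2.2) forces $\nu=\nu_\star$. ∎

## Appendix B. Proof of the recovery theorem

Since $K_l(\cdot-p)\in\mathcal P$, every null measure satisfies
$$
\int K_l^{\rm near}(x-p)\,dh(x)=-\int K_l^{\rm far}(x-p)\,dh(x). \tag{B.1}
$$

### B.1. Proof of Theorem 2.3(a)

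For fixed $\rho$, a small enough $E_1(S)$ forces $S$ to be $5\rho$-separated, because $\Psi(R)\ge(1+R)^{-7/2}$. Lemma 3.1 and (3.3) then give
$$
\sum_j|K_l^{\rm far}(x-p_j)|\le C\rho^{-1/2}+CE_1(S)\qquad(x\in X^+).
$$
Choose $\rho$ large and then $c$ small, so that the right side is at most $\eta$. By (B.1), Proposition A.1 applies. ∎

### B.2. A uniform deviation bound

Let $S$ be a $\kappa$-perturbation of $S_0$. For any measure $h$ on $X^+$, null or not, and any set $U$ of indices, put
$$
f_h(p)=\Big|\operatorname{Re}\int K_l^{\rm far}(x-p)\,dh(x)\Big|,\qquad
Y_U=\max_{l=0,1,2}\ \sup_{\|h\|\le1}\sum_{j\in U}\big(f_h(p_j)-\mathbb Ef_h(p_j)\big).
$$
The supremum can be restricted to a countable family of atomic measures, so $Y_U$ is measurable. Set $\tau=\eta/1000$.

**Lemma B.1.** If $\rho$ is a sufficiently large absolute constant, then
$$
\mathbb P(Y_U>\tau)\le C|U|^7\exp\big(-c/E_2(S_0)\big).
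$$

*Proof.* By a union bound we may fix $l$. Let $\varepsilon_j$ be independent random signs, and put
$$
H(x)=\sum_{j\in U}\varepsilon_jK_l^{\rm far}(x-p_j).
$$
We use two facts about a convex increasing function $G\ge0$ [11, Lemma 6.3 and Theorem 4.12]. Symmetrization gives
$$
\mathbb EG(Y_U)\le\mathbb EG\Big(2\sup_{\|h\|\le1}\Big|\sum_j\varepsilon_jf_h(p_j)\Big|\Big).
$$
Contraction gives, for every bounded $T\subset\mathbb R^U$,
$$
\mathbb EG\Big(\sup_{y\in T}\Big|\sum_j\varepsilon_j|y_j|\Big|\Big)\le\mathbb EG\Big(2\sup_{y\in T}\Big|\sum_j\varepsilon_jy_j\Big|\Big).
$$
Together they show that $\mathbb Ee^{\beta Y_U}\le\mathbb E\exp(4\beta\|H\|_{C(X^+)})$ for $\beta>0$.

Condition on the points $p_j$. The function $H$ is $C|U|$-Lipschitz. By Lemma 3.1, $|H|\le\tau/16$ outside the balls $B(p_j,C|U|^2)$, $j\in U$. Taking a net of mesh $c/|U|$ in these balls gives a set $\mathcal N\subset X^+$, independent of the signs, with
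$$
\#\mathcal N\le C|U|^7,\qquad\|H\|_{C(X^+)}\le\max_{\mathcal N}|H|+\tau/16 .
$$
At $x\in\mathcal N$, the term with $j=j(x)$ is at most $C\rho^{-1/2}\le\tau/16$. By (3.3), the squared moduli of the other coefficients sum to at most $CE_2(S_0)$. The subgaussian bound for sums of random signs now gives
$$
\mathbb Ee^{\beta Y_U}\le C|U|^7\exp\big(\beta\tau/2+C\beta^2E_2(S_0)\big).
$$
Apply Markov's inequality and optimize $\beta$. ∎

### B.3. Proof of Theorem 2.3(b)

Fix $\rho$ as in Lemma B.1. Covering $B(q_j,\Delta/4)$ by unit balls shows that $1\le C\kappa(1+\Delta)^2$. For small $\kappa$ this forces $\Delta\ge10\rho$. Then $S$ is $5\rho$-separated, and for each $x$ at most one $p_j$ has positive probability of lying in $B(x,2\rho)$.

For null $h$, identity (B.1) therefore gives
$$
\sum_j\mathbb Ef_h(p_j)\le\int\sum_j\mathbb E|K_l^{\rm near}(x-p_j)|\,d|h|(x)\le C\rho^2\kappa\|h\|\le\tfrac\eta4\|h\|,
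$$
after decreasing $\kappa$ if necessary. Write $Y=Y_{\{1,\dots,L\}}$. Applying this bound to $h$ and $ih$, and using (B.1) again, we obtain
$$
Y\le\eta/4\quad\Longrightarrow\quad\text{(A.1)}. \tag{B.2}
$$
Lemma B.1 and Proposition A.1 complete the proof. ∎

## Appendix C. Proof of the density theorem

### C.1. Preliminary bounds

Let $\{p_1,\dots,p_L\}$ be a subset of a recoverable set, and let $\varepsilon\in\{\pm1\}^L$. The functional $Q\mapsto\sum_j\varepsilon_jQ(p_j)$ on $\mathcal P\subset C(X)$ has norm $L$. Otherwise Hahn–Banach would give a measure of norm less than $L$ with the same data as $\sum_j\varepsilon_j\delta_{p_j}$. We may therefore fix $Q^\varepsilon\in\mathcal P$ with
$$
|Q^\varepsilon|\le1\text{ on }X,\qquad Q^\varepsilon(p_j)=\varepsilon_j .
$$
By (3.1), a recoverable set is thus $1$-separated. The same holds for a set with a linear certificate.

Suppose that the signs outside a set $U$ of indices have been fixed. Let $\mathbb E_U$ denote the average over the signs in $U$, and put
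$$
Q=\mathbb E_UQ^\varepsilon,\qquad D_j=\mathbb E_U[\varepsilon_jQ^\varepsilon]\quad(j\in U).
$$
Fixing in addition $\varepsilon_j=\pm1$ replaces $Q$ by $Q\pm D_j$. Bessel's inequality and (3.1) give
$$
D_j(p_j)=1,\qquad\sum_{j\in U}|D_j|^2\le1,\qquad\sum_{j\in U}|\partial_uD_j|^2\le1\quad\text{on }X. \tag{C.1}
$$

Separation settles Theorem 2.4 for bounded radii. By covering, it suffices to count the points $p_1,\dots,p_L$ of $S$ in a square $J_0\times I_0\subset X$ of side $R$, where $R$ is large and $R\le F/10$.

Choose an interval $I\subset[0,F]$ of length $R$ at distance $R$ from $I_0$. Let $J$ be the arc of length $60R$ concentric with $J_0$. Define
$$
\Omega=J\times I,\qquad d\mu=\frac{du\,dv}{2\pi R}\ \text{ on }\mathbb T\times I,\qquad G_j=K_\varphi(\cdot-p_j).
$$
Then $\mu(\Omega)\le CR$. Orthogonality in $u$ gives $\int P\,\overline{G_j}\,d\mu=P(p_j)$ for $P\in\mathcal P$. If $|P|\le1$ on $X$, Lemma 3.1 yields
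$$
|G_j|\le CR^{-1/2}\ \text{ on }\Omega,\qquad\int_\Omega P\,\overline{G_j}\,d\mu=P(p_j)+O(R^{-9}). \tag{C.2}
$$

Let $s\in\{1,2\}$, and let $D_1,\dots,D_L\in\mathcal P$ be any functions with $D_j(p_j)=1$ and $\sum_j|D_j|^s\le1$ on $X$. By (C.2) and Hölder's inequality,
$$
L/2\le CR^{-1/2}\int_\Omega\sum_j|D_j|\,d\mu\le CR^{1/2}L^{1-1/s}.
$$
So $L\le CR^{s/2}$. The case $s=1$ proves the assertion about linear certificates.

From now on $S$ is recoverable. The case $s=2$ and (C.1) show that every ball of radius $R'\in[1,F]$ contains at most $CR'$ points of $S$. Summing over dyadic distances gives
$$
L\le CR,\qquad\sum_{j,k\le L}(1+|p_j-p_k|)^{-1}\le CR\log R. \tag{C.3}
$$
It remains to gain a factor $\log R$ in the first bound.

### C.2. Weighted estimates

Divide $J$ into equal arcs of length $\ell\in[R^{1/4},2R^{1/4}]$. A *cell* is the product of one such arc with a single point of $I$. For a function $f$ on $\Omega$, let $\langle f\rangle(x)$ be its average over the cell containing $x$.

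**Lemma C.1.** Let $V$ be real, measurable and supported in $\Omega$, with $|V|\le1$. Let $D_j\in\mathcal P$, $j\in U$, satisfy (C.1). Then the quantities
$$
\text{(i)}\ \int_\Omega\sum_{j\in U}|\langle VG_j\rangle|^2d\mu,\qquad\text{(ii)}\ \sum_{j\in U}\Big|\int VD_jG_j\,d\mu\Big|
$$
are at most $CR^{7/8}\log R$. If $\langle V\rangle=0$, the same bound holds for
$$
\text{(iii)}\ \sum_{j\in U}\Big|\int VD_j\overline{G_j}\,d\mu\Big| .
$$

*Proof.* The map
$$
Zf(x)=N^{-1/2}\sum_{|n|<2N}f_na_x[n]
$$
is an isometry from $\ell^2$ into $L^2(\mu)$. We have $G_j=Zg_j$, where $g_j[n]=N^{-1/2}\varphi(t_n)\overline{a_{p_j}[n]}$. Put $\Gamma=\sum_{j\in U}g_jg_j^*$. By Lemma 3.1 and (C.3),
$$
\|\Gamma\|_{\rm HS}^2=\sum_{j,k\in U}|K_{\varphi^2}(p_j-p_k)|^2\le CR\log R. \tag{C.4}
$$

*Proof of (i).* Let $\Theta$ be the positive matrix with $f^*\Theta f=\int_\Omega|\langle VZf\rangle|^2d\mu$. Its operator norm is at most one. Bessel's inequality on $\mathbb T$ gives $\sum_n|\langle VZe_n\rangle|^2\le2\pi/\ell$ for the standard basis $(e_n)$. Hence
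$$
\|\Theta\|_{\rm HS}^2\le\operatorname{tr}\Theta\le CR/\ell\le CR^{3/4}.
$$
Quantity (i) equals $\operatorname{tr}(\Theta\Gamma)\le\|\Theta\|_{\rm HS}\|\Gamma\|_{\rm HS}$, and the bound follows.

*A Hilbert–Schmidt bound.* Use the sign $+$ for (ii) and the sign $-$ for (iii), and define
$$
T_\pm[n,n']=\frac1N\int Ve^{-i\left(u(t_n\pm t_{n'})+v(t_n^2\pm t_{n'}^2)\right)}d\mu\qquad(|n|,|n'|<2N).
$$
Then $T_-f=Z^*(VZf)$ and $T_+\bar f=Z^*(V\overline{Zf})$, so both matrices have operator norm at most one. We claim that
$$
\|T_\pm\|_{\rm HS}^2\le CR^{1/2}. \tag{C.5}
$$

Write $V(u,v)=\sum_kV_k(v)e^{iku/N}$. Parseval's identity gives $\sum_k|V_k(v)|^2\le CR/N$, and
$$
T_\pm[n,n']=\frac1R\int_IV_k(v)e^{-i\omega v}dv,\qquad k=n\pm n',\quad\omega=t_n^2\pm t_{n'}^2 .
$$
We use the large sieve [13] in the following form. If a list of frequencies has at most $M$ members in every interval of length $1/R$, counted with multiplicity, then
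$$
\sum_\omega\Big|\frac1R\int_Ife^{-i\omega v}dv\Big|^2\le\frac{CM}R\int_I|f|^2dv .
$$
We apply it for each fixed $k$.

- For the sign $+$, we have $\omega=(k^2+(n-n')^2)/(2N^2)$. Thus $M\le CNR^{-1/2}$.
- For the sign $-$ and $|k|\ge NR^{-1/2}$, the frequencies $\omega=k(n+n')/N^2$ have spacing $2|k|/N^2$. Again $M\le CNR^{-1/2}$.

These terms contribute at most $CNR^{-1/2}\cdot R/N=CR^{1/2}$ to (C.5).

For the sign $-$ and $|k|<NR^{-1/2}$, use $M\le4N$ and the hypothesis $\langle V\rangle=0$. It gives $V=\partial_u\widetilde V$, with $\widetilde V$ supported in $\Omega$ and $|\widetilde V|\le\ell$. Therefore
$$
\sum_{|k|<NR^{-1/2}}|V_k(v)|^2\le\frac1R\sum_k|\widetilde V_k(v)|^2\le\frac{C\ell^2}N .
$$
These terms contribute at most $C\ell^2\le CR^{1/2}$, which proves (C.5).

*Proof of (ii) and (iii).* Put $H_j=V\overline{G_j}$ in case (ii) and $H_j=VG_j$ in case (iii). We must bound $\sum_j|\int D_j\overline{H_j}\,d\mu|$. The sum $\sum_j\|Z^*H_j\|^2$ equals $\operatorname{tr}(T_+^*T_+\overline\Gamma)$ or $\operatorname{tr}(T_-^*T_-\Gamma)$. By (C.4) and (C.5),
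$$
\sum_j\|Z^*H_j\|^2\le\|T_\pm\|_{\rm HS}\|\Gamma\|_{\rm HS}\le CR^{3/4}\log R .
$$
The operator $\Pi=Z\operatorname{diag}(\varphi(t_n))Z^*$ is self-adjoint, fixes each $D_j$, and has kernel $K_\varphi(x-y)$. We may thus replace $H_j$ by $\Pi H_j$.

Let $\Omega'\subset\mathbb T\times I$ consist of the points whose $u$-coordinate is within $8R$ of $J$. Outside $\Omega'$, Lemma 3.1 gives $|\Pi H_j|\le CR^{1/2}\operatorname{dist}(u,J)^{-10}$. This region contributes $O(1)$ after summing over $j$. By Cauchy–Schwarz and (C.1), the contribution of $\Omega'$ is at most
$$
\mu(\Omega')^{1/2}\Big(\sum_j\|Z^*H_j\|^2\Big)^{1/2}\le CR^{7/8}\log R.\qquad∎
$$

### C.3. Completion of the proof

Let $\beta=(\log R)/64$. For a real continuous function $q$ on $\Omega$ define
$$
\Phi(q)=\int_\Omega\log\langle e^{\beta q}\rangle\,d\mu .
$$
If $|q|\le1$, then $|\Phi(q)|\le C\beta R$.

**Lemma C.2.** Suppose that the set $U$ of free signs satisfies $|U|\ge R/\log R$. Then one more sign can be fixed so that $\Phi(\operatorname{Re}Q)$ increases by at least $c\beta^2$.

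*Proof.* Put
$$
q=\operatorname{Re}Q,\qquad b_j=\operatorname{Re}D_j,\qquad\gamma_j=2\operatorname{Re}G_j,\qquad W=e^{\beta q}/\langle e^{\beta q}\rangle .
$$
On $\Omega$ we have $\langle W\rangle=1$ and $0<W\le e^{2\beta}=R^{1/32}$. Define the cellwise covariance
$$
\operatorname{Cov}(f,g)=\langle Wfg\rangle-\langle Wf\rangle\langle Wg\rangle,\qquad\operatorname{Var}f=\operatorname{Cov}(f,f).
$$
We have the identity
$$
Wb_j\gamma_j=\operatorname{Re}\big(D_j\overline{G_j}+(W-1)D_j\overline{G_j}+WD_jG_j\big).
$$
Apply (C.2) to the first term. Apply Lemma C.1(iii) with $V=R^{-1/32}(W-1)\mathbf 1_\Omega$ to the second, and Lemma C.1(ii) with $V=R^{-1/32}W\mathbf 1_\Omega$ to the third. This gives
$$
\sum_{j\in U}\int_\Omega\langle Wb_j\gamma_j\rangle\,d\mu=|U|+O(R^{29/32}\log R).
$$
By Jensen's inequality and (C.1), $\sum_j\langle Wb_j\rangle^2\le1$. Cauchy–Schwarz and Lemma C.1(i) then give
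$$
\sum_{j\in U}\int_\Omega|\langle Wb_j\rangle\langle W\gamma_j\rangle|\,d\mu\le CR^{1/32}\big(R\cdot R^{7/8}\log R\big)^{1/2}\le CR^{31/32}\log R .
$$

Call a cell $\sigma$ *bad for $j$* if $\sup_\sigma|D_j|>1/\beta$. Let $\Omega_j$ be the union of the other cells. Since
$$
\sup_\sigma|D_j|^2\le C\int_\sigma\big(|D_j|^2+|\partial_uD_j|^2\big)du,
$$
(C.1) shows that each cell is bad for at most $C\ell\beta^2$ indices. Also $|\operatorname{Cov}(b_j,\gamma_j)|\le CR^{-1/2}$. The bad cells therefore contribute $O(R^{3/4}\log^2R)$ to $\sum_j\int_\Omega\operatorname{Cov}(b_j,\gamma_j)\,d\mu$.

All three errors are $o(R/\log R)$. For large $R$, some $j\in U$ thus satisfies
$$
\int_{\Omega_j}\operatorname{Cov}(b_j,\gamma_j)\,d\mu\ge\tfrac12 .
$$
By (C.2), $\int_\Omega\operatorname{Var}\gamma_j\,d\mu\le C$. Cauchy–Schwarz now gives
$$
\int_{\Omega_j}\operatorname{Var}b_j\,d\mu\ge c .
$$

The second derivative of $s\mapsto\log\langle e^{\beta(q+sb_j)}\rangle$ is $\beta^2$ times the variance of $b_j$ under the weight
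$$
W_s=e^{\beta(q+sb_j)}/\langle e^{\beta(q+sb_j)}\rangle .
$$
It is nonnegative on every cell. On $\Omega_j$ we have $W_s\ge e^{-2}W$ for $|s|\le1$. A variance is the least mean square distance to a constant, so the variance under $W_s$ is at least $e^{-2}\operatorname{Var}b_j$ there. Consequently
$$
\Phi(q+b_j)+\Phi(q-b_j)-2\Phi(q)\ge c\beta^2 .
$$
One of the two choices of $\varepsilon_j$ gives the required increase. ∎

Start with all $L$ signs free, and apply Lemma C.2 until fewer than $R/\log R$ remain free. At every stage $Q$ is an average of the functions $Q^\varepsilon$, so $|Q|\le1$. Hence
$$
(L-R/\log R)\,c\beta^2\le C\beta R .
$$
This gives $L\le CR/\log R$ and proves Theorem 2.4. ∎

## Appendix D. Proofs of the capacity and separation laws

### D.1. Proof of Theorem 2.5

*Upper bounds.* The domain $X$ is covered by $CN/F$ balls of radius $F$, so both bounds follow from Theorem 2.4 when $F\ge2$. When $F<2$, they follow from $1$-separation.

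*Lower bound for large $F$.* Let $\Delta=C_1\sqrt{F\log F}$, where $C_1$ is a large absolute constant. Assume $F\ge F_0$, where $F_0$ is large depending on $C_1$, so that $4/\kappa\le\Delta\le F$. Let $S_0\subset X$ be a $\Delta$-separated square grid with at least
$$
\frac{NF}{\Delta^2}=\frac N{C_1^2\log F}
$$
points. Shift the $u$-coordinates independently and uniformly in $[-\Delta/4,\Delta/4]$. The result $S$ is a $\kappa$-perturbation, and (3.2) gives $E_2(S_0)\le C/(C_1^2\log F)$.

We localize the deviation bound so that it costs $\log F$ rather than $\log N$. Divide $\mathbb T$ into arcs $J_\alpha$ with lengths in $[F,2F]$. Let $U_\alpha$ index the grid points above $J_\alpha$, so that $|U_\alpha|\le CF^2$. For large $C_1$, Lemma B.1 gives $\mathbb P(Y_{U_\alpha}>\tau)\le1/2$. These variables are independent. Some realization therefore has $Y_{U_\alpha}\le\tau$ for every $\alpha$.

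Let $X_\alpha\subset X^+$ consist of the points whose $u$-coordinate is within $25F$ of $J_\alpha$. Each point belongs to at most $60$ of these sets. If $j\in U_\alpha$ and $x\notin X_\alpha$, the $u$-distance from $x$ to $p_j$ is at least $24F$, so the rapid decay in Lemma 3.1 applies. Write $h_\alpha$ for the restriction of $h$ to $X_\alpha$. For every realization,
$$
\sum_\alpha\sum_{j\in U_\alpha}|f_h(p_j)-f_{h_\alpha}(p_j)|\le CF^{-8}\|h\|,\qquad\sum_\alpha\|h_\alpha\|\le60\|h\| .
$$
The chosen realization thus satisfies $Y\le60\tau+CF^{-8}\le\eta/4$. By (B.2) and Proposition A.1, it is recoverable.

*Lower bound for $F<F_0$.* A $\Delta$-separated subset of $\mathbb T\times\{0\}$ has
$$
E_1\le2\sum_{k\ge1}\Psi(k\Delta)\le C\sqrt{F_0}/\Delta.
$$
Taking $\Delta$ to be a large constant, Theorem 2.3(a) gives a recoverable set of at least $cN$ points. ∎

### D.2. A finite Talbot obstruction

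**Proposition D.1.** There is an absolute $C_0\ge1$ with the following property. Let $A\ge1$ and $M=\lceil C_0A\rceil$, and assume that $A^2\le2\pi F$ and $MA\le\pi N$. Then $\{(kA,0):0\le k<M\}$ is not recoverable.

*Proof.* Write $\widehat f(\xi)=\int f(y)e^{iy\xi}dy$ and $\xi_m=M(At-\pi m)$. Put $s_k=1$ for even $k$ and $s_k=-i$ for odd $k$. For a Schwartz function $f$, Poisson summation and the identity $1-i(-1)^m=(1-i)i^{m^2}$ give
$$
\sum_{k\text{ even}}f(k/M)e^{ikAt}=\frac M2\sum_m\widehat f(\xi_m),\qquad
\sum_ks_kf(k/M)e^{ikAt}=\frac{(1-i)M}2\sum_mi^{m^2}\widehat f(\xi_m).
$$
Let $v_0=A^2/(2\pi)\in[0,F]$. For each $m$,
$$
v_0t^2=\frac{\pi m^2}2+\frac{At\,\xi_m}{\pi M}-\frac{\xi_m^2}{2\pi M^2}.
$$
Define $w_t$ by
$$
\widehat{w_t}(\xi)=\widehat w(\xi)\exp\Big(\frac{iAt\xi}{\pi M}-\frac{i\xi^2}{2\pi M^2}\Big).
$$
The two Poisson formulas yield the exact identity
$$
(1-i)e^{iv_0t^2}\sum_{k\text{ even}}w(k/M)e^{ikAt}=\sum_ks_kw_t(k/M)e^{ikAt}. \tag{D.1}
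$$

Since $\widehat w$ is Schwartz and $1\le A\le M$, Fourier inversion and two integrations by parts give
$$
|\partial_t^l(w_t-w)(y)|\le C\frac AM(1+|y|)^{-2}\qquad(|t|\le2,\ l=0,1,2).
$$
Hence $t\mapsto\varphi(t)(w_t-w)(k/M)$ is the Fourier transform of a measure on $\mathbb R$ of norm at most $C(A/M)(1+|k|/M)^{-2}$. Translate this measure by $kA$, multiply by $s_k$, sum over $k\in\mathbb Z$, and project to $\mathbb T\times\{0\}$. The resulting measure $\zeta$ has $\|\zeta\|\le CA$.

By (D.1), the measures
$$
\nu_\star=\sum_ks_kw(k/M)\delta_{(kA,0)},\qquad\nu=(1-i)\sum_{k\text{ even}}w(k/M)\delta_{(kA,v_0)}-\zeta
$$
have the same data. However, $\|\nu_\star\|=M+O(1)$ and $\|\nu\|\le M/\sqrt2+CA$. For large $C_0$, the measure $\nu_\star$ is not a minimizer. ∎

### D.3. Proof of Corollary 2.6

(i) Fix $p=(u,v)\in S$. The points with $|v'-v|<A^2/2$, including $p$, are pairwise $A$-separated in $u$. Their contribution to $E_1(S)$ is at most
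$$
2\sum_{k=1}^L\Psi(kA)\le C\min\{\sqrt{L/A},\ \sqrt F/A\}.
$$
The other points contribute at most $CL/A$, and there are none if $A^2>2F$. Thus Theorem 2.3(a) applies if either $A\ge CL$ or $A\ge C\sqrt F$.

If $1\le A\le c\min(L,\sqrt F)$ with $c$ small, then Proposition D.1 applies and has $M\le L$.

(ii) By (3.2), $E_2(S_0)\le C\sqrt L/\Delta$. The first assertion follows from Theorem 2.3(b).

For the converse, take $L$ points of a $\lceil\sqrt L\rceil\times\lceil\sqrt L\rceil$ grid of spacing $\Delta=c\sqrt L\log L$. This grid fits in $X$. After any permitted displacement, the points lie in a ball of radius $R=2cL\log L\le F$. For large $L$ we have $R\ge L$. If the displaced set were recoverable, Theorem 2.4 would give
$$
L\le CR/\log R\le2cCL,
$$
which is false for small $c$. ∎
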